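# A Short Proof of the Optimal Competitive Ratio for Online Age-of-Information Optimization with Energy Harvesting

Claude

*Autonomous unpublished manuscript*

***Abstract*—An energy harvesting source with a finite, initially full battery decides online how much energy to spend on status updates. The energy arrivals are arbitrary and the horizon is unknown. The value of each epoch is a concave function of the energy spent, with gradient in a known range $[L,U]$, $L>0$. Lin, Su, and Chen showed that their algorithms CR-Pursuit and CR-Reserve are $(\ln\theta+1)$-competitive, where $\theta=U/L$, and that no deterministic or randomized online algorithm does better. We give a short, self-contained proof of these results under the same assumptions. Both upper bounds follow from one invariant: the algorithm always stores at least the expected battery level of a fixed-threshold policy whose threshold is random. The proof needs no decomposition into subproblems, no separate treatment of battery overflow, and no prior result for the case without harvesting.**

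## I. Introduction

A sensor that runs on harvested energy has to ration its status updates. Frequent updates keep the age of information (AoI) low, but they may leave the battery empty when freshness matters most. Saving energy is also risky, since whatever arrives at a full battery is lost.

Lin, Su, and Chen [1] formulated this trade-off as an online problem, GAoI, with concave value functions of bounded gradient and arbitrary energy arrivals. They studied two algorithms. CR-Pursuit spends just enough to earn a fixed fraction of each increase in the offline optimum. CR-Reserve also spends whatever exceeds a reserve computed from a dual variable. Their main result is that both attain the optimal competitive ratio $\ln\theta+1$.

The difficulty is to show that these algorithms never overdraw the battery. The argument in [1] has four layers. It starts from a theorem for the case without harvesting [2], [3]. It then handles an unlimited battery by decomposing the value functions. Next, it handles a finite battery by splitting the offline solution and restarting at each overflow. Finally, it bounds the future consumption of CR-Pursuit to justify the reserve.

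In this paper, we replace the four layers by one comparison. Our contributions are as follows.

▷ We prove both theorems of [1], for the same algorithms and for any choice of optimal dual variables. A single induction expresses the offline optimum through fixed-threshold policies. Averaging these policies gives a battery level below which neither algorithm falls. We also include the standard lower bound, so the only outside tools are Jensen's inequality and Lagrangian duality.

▷ As a by-product, we show that this average level equals the worst-case future consumption of CR-Pursuit when no more energy arrives. This quantity is bounded from above in [1].

## II. Related Work

TABLE I: Some analyses that yield the ratio $\ln\theta+1$.

| | Concave values | Replenishment with capacity limit | Algorithm | Method |
|---|---|---|---|---|
| [2], [3] | ✓ | ✗ | CR-Pursuit | Worst-case inputs |
| [4] | ✓ | ✗ | Rising threshold | Primal-dual |
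| [5] | ✗ | ✗ | Random fixed price | Counting sales at each price |
| [1] | ✓ | ✓ | CR-Pursuit, CR-Reserve | Decomposition, restarts, and [3] |
| This work | ✓ | ✓ | CR-Pursuit, CR-Reserve | Averaging threshold policies |

CR-Pursuit was introduced in [2]. Its ratio for bounded gradients and a fixed inventory is derived in [3] by reduction to the analysis of [2]. For linear values, Yang, Wong, and Hajiesmaili [6] obtain the same ratio in a buffer model whose capacity is replenished. The only earlier proof of the GAoI theorems that we know is the one in [1], where several steps are sketched or stated without proof. Our comparisons refer to that conference text; we have not had access to an extended version.

The random threshold that we use is well known. Averaging a randomized search rule into a deterministic trading rule goes back to El-Yaniv et al. [7]. Our distribution appears in online knapsack [8] and price skimming [9]. Closest to our argument, Sun et al. [5] use it as a static price for a fixed inventory with linear values, and integrate the sales over the price. Ma, Simchi-Levi, and Teo [10] use random prices to earn, in expectation, a fixed fraction of each increase in the optimum. Our lower bound is the usual rising-price construction [7], [8].

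Our offline lemma also has classical roots. Its first identity is a form of the greedy principle for separable concave maximization over a polymatroid [11]. Recursions on the slopes of a value function are standard for energy storage, e.g., [12], [13]. We prove the lemma directly. What we add is the observation that the same threshold policies control both the allocation of CR-Pursuit and the dual variable used by CR-Reserve.

## III. System Model and Problem Formulation

### A. System Model

We adopt the model of [1]. The battery has capacity $C>0$ and starts full. The allocation in one epoch is at most $\beta>0$. Epoch $t$ brings an energy arrival $\hat h_t\ge0$ and a concave, differentiable value function $g_t$ on $[0,\beta]$, with

$$g_t(0)=0,\qquad 0<L\le g_t'\le U.$$

The AoI enters only through $g_t$. We write $\theta=U/L$, $\pi=\ln\theta+1$, and $z^+=\max\{z,0\}$.

### B. Problem Formulation

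A plan allocates $v_t$ and harvests $h_t$ in epoch $t$. Its battery level at the end of the epoch is $e_t=e_{t-1}+h_t-v_t$, with $e_0=C$. The problem is

$$\textsf{GAoI}\qquad \max\ \sum_{t=1}^T g_t(v_t) \tag{1}$$

$$\text{s.t.}\quad 0\le e_t\le C,\quad \forall t\in[T], \tag{2}$$

$$\text{var.}\quad 0\le v_t\le\beta,\quad 0\le h_t\le\hat h_t,\quad\forall t\in[T]. \tag{3}$$

Let $OPT_t$ be the optimal value for the first $t$ epochs, with $OPT_0=0$. Let $\lambda_t$ be the multiplier of the constraint $e_t\ge0$ in any optimal dual solution of that $t$-epoch problem.

The constraints are affine and feasible, so strong duality holds. Thus the Lagrangian at the optimal multipliers is at most $OPT_t$. On a feasible plan all of its multiplier terms are nonnegative. Hence every feasible plan satisfies

$$\sum_{\tau=1}^t g_\tau(v_\tau)+\lambda_te_t\le OPT_t. \tag{4}$$

We use no other property of $\lambda_t$.

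### C. Online Scenario

An online algorithm knows $C,\beta,L,U$, but not $T$. It sees $(g_t,\hat h_t)$ and then commits to $(v_t,h_t)$. It is *$\alpha$-competitive* if, on every input, its plan is feasible and has value at least $OPT_T/\alpha$. For a randomized algorithm, we take the expected value.

All policies below harvest as much as fits, that is, $h_t=\min\{\hat h_t,\,C-e_{t-1}+v_t\}$. (Equation (7) and Algorithm 1 of [1] print "max" here; the accompanying text and the constraints require "min".) Their battery levels therefore follow

$$e_t=\min\{C,\ e_{t-1}+\hat h_t-v_t\}. \tag{5}$$

Such a policy is feasible exactly when $0\le v_t\le\beta$ and $e_t\ge0$ for all $t$.

## IV. Online Algorithms and Performance Analysis

We first introduce the policies used for comparison. We then state the two theorems and the inequality behind each. Appendix A contains the complete proofs.

### A. Overview of the Analysis

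For a threshold $p\ge0$, let $d_t(p)$ be the length of the interval $\{v\in[0,\beta]:g_t'(v)\ge p\}$. This is the energy that epoch $t$ can use at marginal value at least $p$.

*Policy $p$* serves this demand as far as its own battery allows. Its allocation $x_t(p)$ and battery level $B_t(p)$ are given by $B_0(p)=C$ and

$$\begin{aligned}x_t(p)&=\min\{d_t(p),\ B_{t-1}(p)+\hat h_t\},\\ B_t(p)&=\min\{C,\ B_{t-1}(p)+\hat h_t-x_t(p)\}.\end{aligned} \tag{6}$$

Let $P$ be a random threshold with mass $1/\pi$ at $L$ and density $1/(\pi p)$ on $(L,U]$. The total mass is $(1+\ln\theta)/\pi=1$. Define

$$R_t=\mathbb E[B_t(P)]\in[0,C]. \tag{7}$$

We will show that both algorithms maintain $e_t\ge R_t$. The algorithms are deterministic, and $P$ is used only in the analysis.

### B. The Optimal Competitive Ratio

CR-Pursuit allocates the amount $\tilde v_t$ defined by

$$g_t(\tilde v_t)=\frac{OPT_t-OPT_{t-1}}{\pi}. \tag{8}$$

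**Theorem 1** ([1, Theorem 1])**.** *In the model of Sec. III, CR-Pursuit is $(\ln\theta+1)$-competitive. No deterministic or randomized online algorithm has a smaller ratio.*

The idea is that in each epoch, policy $P$ earns at least the right side of (8) in expectation. By concavity, CR-Pursuit then spends no more than policy $P$ does on average. This gives

$$R_{t-1}+\hat h_t-\tilde v_t\ge R_t. \tag{9}$$

### C. Algorithm CR-Reserve

CR-Reserve computes the reserve

$$\hat\Phi_t=\frac{\ln\left(U/\max\{\lambda_t,L\}\right)+1}{\pi}\,C \tag{10}$$

and allocates

$$v_t=\max\{\tilde v_t,\hat v_t\},\qquad \hat v_t=\min\{\beta,\ e_{t-1}+\hat h_t-\hat\Phi_t\}. \tag{11}$$

In [1], $\hat v_t$ is written as the largest $v\le\beta$ such that $\hat\Phi_t\le e_{t-1}-v+h\le C$ for some $h\le\hat h_t$. Since $\hat\Phi_t\le C$, this is the value in (11).

**Theorem 2** ([1, Theorem 2])**.** *In the model of Sec. III, and for any choice of the optimal dual variables $\lambda_t$, CR-Reserve is $(\ln\theta+1)$-competitive. Its ratio is therefore optimal among deterministic and randomized online algorithms.*

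Here the idea is that every policy with a threshold below $\lambda_t$ has an empty battery. This gives

$$\hat\Phi_t\ge R_t, \tag{12}$$

so spending down to the reserve also preserves $e_t\ge R_t$.

**Remark.** Let $\Phi_t$ be the supremum of $\sum_{\tau>t}\tilde v_\tau$ over all continuations of the input without energy arrivals. The reserve (10) is introduced in [1] as an upper bound on $\Phi_t$. Appendix B shows that $\Phi_t=R_t$. The theorems do not depend on this fact.

## V. Conclusion

We have reproved the optimality of CR-Pursuit and CR-Reserve for GAoI by comparing their batteries with the average battery of the fixed-threshold policies. Each of these policies accounts for its own harvesting and overflow, so neither needs a separate argument. It would be interesting to find a similar comparison for several sources that share a channel.

## Appendix

### A. Proofs of Theorems 1 and 2

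We first record some immediate properties of the threshold policies. The demand $d_t(p)$ is nonincreasing in $p$. It equals $\beta$ for $p\le L$ and $0$ for $p>U$. By (6),

$$B_t(p)=\min\{C,\ (B_{t-1}(p)+\hat h_t-d_t(p))^+\}.$$

By induction, $B_t(p)$ is nondecreasing in $p$ and equals $C$ for $p>U$. Also, $B_t$ and $x_t$ are constant on $[0,L]$. Finally,

$$g_t(v)=\int_0^U\min\{v,d_t(p)\}\,dp,\qquad g_t(x_t(p))\ge p\,x_t(p). \tag{13}$$

The equality computes the area under $g_t'$ on $[0,v]$ by horizontal slices. The inequality holds because $x_t(p)\le d_t(p)$.

For $b\le C$, let $F_t(b)$ be the largest value of a feasible $t$-epoch plan with $e_t\ge b$. The idle plan shows that such a plan exists. Note that $F_t(b)=OPT_t$ for $b\le0$.

**Lemma 3.** *For all $t\ge1$ and $b\le C$,*

$$OPT_t-OPT_{t-1}=\int_0^U x_t(p)\,dp, \tag{14}$$

$$OPT_t-F_t(b)=\int_0^U\big(b-B_t(p)\big)^+dp. \tag{15}$$

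*Proof.* Both sides of (15) vanish if $t=0$ or $b\le0$. We fix $t\ge1$ and $b\in[0,C]$, and assume (15) for epoch $t-1$. Let $r(p)=B_{t-1}(p)+\hat h_t-b$.

By (5), a plan can allocate $v\in[0,\beta]$ in epoch $t$ and finish with at least $b$ exactly when $e_{t-1}\ge b+v-\hat h_t$. So the possible allocations form the interval $V=[0,\min\{\beta,\,C+\hat h_t-b\}]$. By (13) and the induction hypothesis,

$$\begin{aligned}F_t(b)&=\max_{v\in V}\ \big[g_t(v)+F_{t-1}(b+v-\hat h_t)\big]\\&=OPT_{t-1}+\max_{v\in V}\int_0^U\big[\min\{v,d_t(p)\}-(v-r(p))^+\big]\,dp.\end{aligned}$$

The integrand equals $\min\{v,d_t(p)\}+\min\{v,r(p)\}-v$. It is therefore at most $\min\{d_t(p),r(p)\}$, with equality when $v$ lies between $d_t(p)$ and $r(p)$.

Since $d_t$ is nonincreasing and $r$ is nondecreasing, one value lies between them for every $p$, namely

$$v^*=\sup_{q\ge0}\ \min\{d_t(q),r(q)\}.$$

Indeed, the term $q=p$ gives $v^*\ge\min\{d_t(p),r(p)\}$. The terms with $q\ge p$ are at most $d_t(p)$ and those with $q\le p$ are at most $r(p)$, so $v^*\le\max\{d_t(p),r(p)\}$. Moreover $v^*\in V$, because $d_t\le\beta$, $r\le C+\hat h_t-b$, and the terms with $q>U$ are zero. Hence

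$$F_t(b)-OPT_{t-1}=\int_0^U\min\{d_t(p),r(p)\}\,dp=\int_0^U\big[x_t(p)-(b-B_t(p))^+\big]\,dp. \tag{16}$$

The last two integrands agree by (6):

- If $x_t(p)=d_t(p)$, then $b\le C$ gives $(b-B_t(p))^+=(d_t(p)-r(p))^+$.
- Otherwise $B_t(p)=0$, and both integrands equal $r(p)=x_t(p)-b$.

Setting $b=0$ in (16) gives (14). Subtracting (16) from (14) gives (15). □

**Lemma 4.** *For every $t\ge1$, equation (8) has a unique solution $\tilde v_t\in[0,\beta]$, and (9) and (12) hold.*

*Proof.* By Jensen's inequality, (13), and (14),

$$g_t\big(\mathbb E[x_t(P)]\big)\ge\mathbb E[P\,x_t(P)]=\frac1\pi\Big(Lx_t(L)+\int_L^Ux_t(p)\,dp\Big)=\frac{OPT_t-OPT_{t-1}}{\pi}\ge0.$$

Since $g_t$ is continuous and strictly increasing with $g_t(0)=0$, equation (8) has a unique solution, and $0\le\tilde v_t\le\mathbb E[x_t(P)]\le\beta$. By (6), $B_{t-1}(P)+\hat h_t-x_t(P)\ge B_t(P)$. Taking expectations gives (9).

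For (12), take any $p$ with $b:=B_t(p)>0$. By (4), (15), and the monotonicity of $B_t$,

$$\lambda_tb\le OPT_t-F_t(b)=\int_0^U\big(b-B_t(q)\big)^+dq\le pb.$$

Thus $B_t(p)>0$ implies $p\ge\lambda_t$. It follows that $R_t\le C\Pr[P\ge\lambda_t]$. Taking $p>U$ also shows that $\lambda_t\le U$. If $\lambda_t\le L$, then $R_t\le C=\hat\Phi_t$. Otherwise, $R_t\le C\ln(U/\lambda_t)/\pi\le\hat\Phi_t$. □

*Proof of Theorems 1 and 2.* **Upper bound.** We show by induction that $e_t\ge R_t$ for either algorithm. Initially, $e_0=C=R_0$. Suppose that $e_{t-1}\ge R_{t-1}$.

- If $v_t=\tilde v_t$, then $e_{t-1}+\hat h_t-v_t\ge R_t$ by (9).
- If $v_t=\hat v_t$, then $e_{t-1}+\hat h_t-v_t\ge\hat\Phi_t\ge R_t$ by (11) and (12).

Since $R_t\le C$, equation (5) gives $e_t\ge R_t\ge0$. Both algorithms also satisfy $0\le\tilde v_t\le v_t\le\beta$, so they are feasible. Summing (8), we obtain

$$\sum_{t=1}^Tg_t(v_t)\ge\sum_{t=1}^Tg_t(\tilde v_t)=\frac{OPT_T}{\pi}.$$

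**Lower bound.** Fix $n\ge1$ and let $p_k=L\theta^{k/n}$ for $k=0,\dots,n$. *Phase $k$* consists of $\lceil C/\beta\rceil$ epochs with value function $p_kv$ and no energy arrivals. We present phases $0,\dots,K$, where $K\in\{0,\dots,n\}$ is random with $\Pr[K\ge k]=L/p_k$. The offline optimum is $Cp_K$, so

$$\mathbb E[OPT]=C\Big(L+\sum_{k=1}^n(p_k-p_{k-1})\frac{L}{p_k}\Big)=LC\big(1+n(1-\theta^{-1/n})\big).$$

Consider an $\alpha$-competitive algorithm, possibly randomized. Let $y_k$ be its expected allocation in phase $k$ when all phases are presented. Feasibility gives $\sum_ky_k\le C$. The algorithm does not know the horizon, so its expected allocation in phase $k$ is $y_k$ for every $K\ge k$. Its expected value is therefore

$$\sum_{k=0}^n\Pr[K\ge k]\,p_ky_k=L\sum_{k=0}^ny_k\le LC.$$

Hence $\alpha\ge1+n(1-\theta^{-1/n})$. Letting $n\to\infty$ gives $\alpha\ge1+\ln\theta$. □

### B. The Exact Reserve

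**Proposition 5.** *After any $t$ epochs of input, $\Phi_t=R_t$.*

*Proof.* Without further arrivals, summing (9) gives $\sum_{\tau=t+1}^T\tilde v_\tau\le R_t-R_T\le R_t$.

For the reverse inequality, append phases $0,\dots,n$ from the lower bound, and put $p_{-1}=0$. After epoch $t$, a policy with $p\in(p_{k-1},p_k]$ is idle until phase $k$, and it spends all of $B_t(p)$ in that phase. By (8) and (14), CR-Pursuit spends a total of

$$\sum_{k=0}^n\frac1{\pi p_k}\int_{p_{k-1}}^{p_k}B_t(p)\,dp\ \ge\ \frac{B_t(L)}{\pi}+\theta^{-1/n}\int_L^U\frac{B_t(p)}{\pi p}\,dp$$

in these phases. The right side tends to $R_t$ as $n\to\infty$. □
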